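# Learning (σ,ρ)-Sets by Proper Equivalence Queries: A Dichotomy for Finite, Cofinite and Periodic Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Evans, Fellows, Clark and Wallis showed that the independent sets of a hidden graph of order $n$ can be learned with $O(n^2)$ equivalence queries, using graphs as hypotheses and no membership queries. We determine how far this result extends, in the same model, among the $(\sigma,\rho)$-sets for which each of $\sigma$ and $\rho$ is finite, cofinite or periodic. Apart from trivial concepts and certain unions of components, *exactly one other concept in this family can be learned in polynomially many rounds*: the quiet patterns of the game Lights Out. All the rest require $2^{\Theta(n)}$ rounds. They include perfect codes, 2-packings, induced matchings, maximal independent sets, dominating sets, and the analogues of quiet patterns for every modulus greater than two. The lower bounds use no complexity assumptions and hold for randomized learners.

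## 1 Introduction and Preliminaries

The problem of learning the special vertex sets of a hidden graph is studied in [EFCW94]. There, independent sets and their complements, the vertex covers, are learned in $O(n^2)$ rounds by *proper* equivalence queries, in which each hypothesis is itself a graph. The algorithm for dominating sets uses both circuit hypotheses and membership queries. The authors suggest that the limit of efficient learning falls somewhere between independence and domination, and their fifth open problem asks for lower bounds.

A standard family of concepts containing both independence and domination was introduced by Telle [Tel94]. Write $\mathbb N=\{0,1,2,\dots\}$ and $[m]=\{1,\dots,m\}$.

*Definition.* Let $\sigma,\rho\subseteq\mathbb N$, and let $S$ be a set of vertices of a graph. The *count* of a vertex $v$ is $|N(v)\cap S|$. We say that $v$ is *satisfied* if either $v\in S$ and its count is in $\sigma$, or $v\notin S$ and its count is in $\rho$. If every vertex is satisfied, then $S$ is a $(\sigma,\rho)$-*set*, or a *solution*, and the graph *accepts* $S$.

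*Example.* Some familiar concepts are as follows.

| Concept | $\sigma$ | $\rho$ |
|---|---|---|
| Independent sets | $\{0\}$ | $\mathbb N$ |
| Dominating sets | $\mathbb N$ | $\mathbb N-\{0\}$ |
| Maximal independent sets | $\{0\}$ | $\mathbb N-\{0\}$ |
| Perfect codes | $\{0\}$ | $\{1\}$ |
| 2-packings | $\{0\}$ | $\{0,1\}$ |
| Induced matchings | $\{1\}$ | $\mathbb N$ |
| Quiet patterns | odd numbers | even numbers |

In Lights Out, pressing a vertex toggles the lights on its closed neighborhood. A quiet pattern is a set of presses with no net effect.

A subset of $\mathbb N$ is *periodic*, with period $d\geq1$, if membership depends only on the residue modulo $d$. A $\sigma$-*graph* is a graph with all its degrees in $\sigma$. We call $\sigma$ *connectable* if every $\sigma$-graph with at least one edge has the same order as some connected $\sigma$-graph. Lemma 2.2 lists the sets for which this fails.

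*Theorem 1.1* Let each of $\sigma$ and $\rho$ be finite, cofinite or periodic. By proper equivalence queries alone, the $(\sigma,\rho)$-sets can be learned in $O(n^2)$ rounds in the following cases:

(a) $\sigma=\emptyset$, or $\rho=\emptyset$, or $\sigma=\rho=\mathbb N$;

(b) $\rho=\{0\}$ and $\sigma$ is connectable;

(c) independent sets;

(d) quiet patterns.

In every other case the optimal number of rounds is $2^{\Theta(n)}$, even for a randomized Learner with unlimited computing time.

In this model, then, even allowing each vertex of an independent set one neighbor in the set makes learning exponentially hard. Linear structure does not suffice either. If $A$ is the adjacency matrix, the 0-1 solutions of $(A+I)x\equiv0\pmod d$ can be learned in $n$ rounds for $d=2$, but need exponentially many for every $d\geq3$.

Computational problems about $(\sigma,\rho)$-sets in a *known* graph have been studied extensively; see [FMM+23] for finite and cofinite sets and [HKT00] for parity conditions. Work on hidden graphs has mainly used other queries [AC08], [KOT24]. We know of no earlier classification of these concepts by learnability.

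The closest earlier lower bounds are those of Angluin [Ang90], who ruled out polynomial learning by proper equivalence queries for automata and for CNF and DNF formulas. Tight bounds for DNF appear in [HKSS12]. We use Angluin's method of *approximate fingerprints*. General characterizations of query complexity in [BCGS02] and [HLM21] reduce such questions to the existence of combinatorial obstructions. Our contribution is to construct the obstructions for every pair $(\sigma,\rho)$ in the family that has them.

The model is that of [EFCW94]. The Teacher holds a graph $G$ on a known set $V$ of $n$ vertices. In each round the Learner presents a graph $H$ on $V$. If $H$ and $G$ have the same solutions, the Learner has finished. Otherwise the Teacher returns a *counterexample*, a set accepted by exactly one of the two graphs. It is *positive* if $G$ accepts it. A randomized Learner must finish within the stated number of rounds with probability at least $1/2$, for every $G$ and every Teacher.

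We call a concept *hard* if it requires $2^{\Omega(n)}$ rounds. Constants may depend on $\sigma$ and $\rho$, and in lower bounds $n$ is any sufficiently large integer. Presenting any graph consistent with the counterexamples so far always finishes within $2^n+1$ rounds. With unrestricted hypotheses, the halving algorithm [Lit88] would finish in $O(n^2)$ rounds. Hardness therefore comes from having to express the Learner's knowledge as a graph.

## 2 Vertex Sets That Can Be Learned

In case (a) of Theorem 1.1 there are at most two possible families of solutions on $V$, so two rounds suffice. Case (c) is Theorem 2.2 of [EFCW94]. For case (d) we use the familiar strategy of proposing the span of the positive examples (see [HSW92]). What needs proof is that some graph has exactly this span as its solutions. We identify sets with their characteristic vectors.

*Theorem 2.1* Quiet patterns can be learned by proper equivalence queries in $n$ rounds.

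*Proof.* Over $GF(2)$ the quiet patterns form the kernel of $A+I$. Each has even size, since $x^T(A+I)x=|x|$.

Let $K$ be any subspace consisting of even sets. The all-ones vector $\mathbf 1$ is a nonzero member of $K^\perp$, so $K^\perp$ has a basis $f_1,\dots,f_t$ with sum $\mathbf 1$. The matrix $M=\sum_i f_if_i^T$ is symmetric with diagonal $\mathbf 1$, so $M-I$ is the adjacency matrix of a graph. Since $Mx=\sum_i(f_i\cdot x)f_i$, the quiet patterns of this graph are exactly $K$.

The Learner presents this graph, taking $K$ to be the span of the counterexamples so far. By induction every counterexample is positive and increases $\dim K$, which is at most $n-1$. □

*Lemma 2.2* A set $\sigma$ fails to be connectable exactly when one of the following holds:

(1) $1\in\sigma$ and $2,3\notin\sigma$;

(2) $0\in\sigma$, the least positive member $e$ of $\sigma$ exists and is odd, and $e+1\notin\sigma$.

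*Proof.* In case (1), two disjoint edges form a $\sigma$-graph, while every connected graph of order 4 has a vertex of degree 2 or 3. In case (2), $K_{e+1}$ together with an isolated vertex is a $\sigma$-graph. A connected $\sigma$-graph of the same odd order would be $e$-regular, which is impossible.

Conversely, let $F$ be a $\sigma$-graph of order $h$ with an edge, and suppose no $\sigma$-graph of order $h$ is connected. Then $h\geq3$. Recall that a connected $t$-regular graph of order $h$ exists whenever $2\leq t<h$ and $th$ is even.

If $h$ is even, then $\sigma$ contains none of $2,\dots,h-1$, and (1) follows. If $h$ is odd, then $\sigma$ contains no even number in that range. Since $F$ has a vertex of even degree, $0\in\sigma$. Since $F$ is disconnected and has an edge, $e\leq h-2$. Thus (2) holds. □

*Theorem 2.3* If $\sigma$ is connectable, the $(\sigma,\{0\})$-sets can be learned by proper equivalence queries in $n+1$ rounds.

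*Proof.* The solutions are the unions of components that are $\sigma$-graphs. The Learner keeps a list, initially empty, of disjoint nonempty solutions $A_1,\dots,A_t$ of $G$. The remaining set $R$ is a union of components of $G$. The hypothesis is a disjoint union of graphs on these sets, chosen as follows.

Suppose $R\neq\emptyset$. If $\sigma$ contains all of $0,\dots,|R|-1$, then $R$ is a solution and is moved to the list. Otherwise choose $e<|R|$ outside $\sigma$. Put on $R$ the edgeless graph if $e=0$, and a tree with a vertex of degree $e$ if $e>0$. No solution of the hypothesis then meets $R$.

On each $A_i$ put a connected $\sigma$-graph if there is one. If there is none, then $G[A_i]$ is edgeless because $\sigma$ is connectable, and we put no edges on $A_i$.

Every solution of the hypothesis is a solution of $G$, and every union of listed sets is accepted. So a counterexample $S$ is positive and is not such a union. The nonempty sets among $A_i\cap S$, $A_i-S$ and $R\cap S$ form a longer list. This can happen at most $n$ times. □

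## 3 Lower Bounds for Vertex Sets

From now on $\sigma$ and $\rho$ are nonempty, and each is finite, cofinite or periodic. We use the following form of Angluin's argument [Ang90].

*Lemma 3.1* Let $G$ be a random graph on $V$, with any distribution. Suppose that for every graph $H$ there is a set $S(H)$ on which $G$ agrees with $H$ with probability at most $\varepsilon$. Then learning requires at least $1/(2\varepsilon)$ rounds.

*Proof.* The Teacher returns $S(H)$ whenever it is a counterexample. Fix the Learner's random choices, and let $H_1,H_2,\dots$ be its hypotheses when every $H_i$ is answered by $S(H_i)$. This sequence does not depend on $G$. The Learner can finish within $t$ rounds only if $G$ agrees with $H_i$ on $S(H_i)$ for some $i\leq t$. This has probability at most $t\varepsilon$. Now average over the Learner's choices. □

Call a set *certain* if $G$ accepts it with probability 1. If $H$ rejects a certain set, that set serves as $S(H)$. So we may always assume that $H$ accepts every certain set.

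*Theorem 3.2* If $\sigma$ is not connectable, the $(\sigma,\{0\})$-sets are hard.

*Proof.* Let $F$ be a $\sigma$-graph with an edge, of an order $h\geq3$ for which no $\sigma$-graph is connected. Fix $\lfloor n/h\rfloor$ disjoint sets of $h$ vertices. Let $G$ consist of an independent, uniformly labelled copy of $F$ on each, with any other vertices isolated.

Each of the fixed sets is certain. In $H$ it is therefore a union of at least two components, all of them $\sigma$-graphs. Form $S(H)$ by taking one such component from each set. Then $H$ accepts $S(H)$. In each copy of $F$, a specified edge has exactly one end in $S(H)$ with probability at least $2/h$. So $G$ accepts $S(H)$ with probability at most $(1-2/h)^{\lfloor n/h\rfloor}$. □

Most of the remaining constructions use two gadgets. Fix $s\in\sigma$ and $r\in\rho$. If both sets are infinite, choose $s$, $r$ and $D\geq1$ so that $s+D\mathbb N\subseteq\sigma$ and $r+D\mathbb N\subseteq\rho$. Otherwise put $D=1$. Let $p$ be an even constant larger than $s$, $r$ and all the weights used below.

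*Definition.* A *switch* $X$ consists of four disjoint *blocks* $X^1,\dots,X^4$ of $p$ vertices each. Each block induces an $s$-regular graph, and every two blocks are joined by an $r$-regular bipartite graph. The blocks are the *states* of the switch. States $X^1,X^2$ are *off*, and $X^3,X^4$ are *on*. A *setting* of a collection of disjoint switches is the union of one state from each. It satisfies every switch vertex.

*Definition.* A *probe* is a set of $D$ further vertices with a common neighborhood, which lies in the switches. It is attached to a switch with *weights* $(\alpha,\beta)$ if this neighborhood has $\alpha$ vertices in each off block and $\beta$ in each on block. Unspecified weights are zero.

A probe left outside a setting has its count tested against $\rho$. If $\sigma$ and $\rho$ are both infinite, we may instead add the whole probe to the setting, so that its count is tested against $\sigma$. The switch vertices stay satisfied, since their counts increase by multiples of $D$. Accordingly, we call $\rho$ *usable* in all cases, and $\sigma$ *usable* when both sets are infinite.

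If a construction has fewer than $n$ vertices, each spare vertex is attached to one switch with weights $(r,r)$ and is left outside all the sets considered. The edges just described belong to the Teacher's graph. A hypothesis may have any edges at all.

Our first argument produces more incompatible tasks than there are graphs.

*Theorem 3.3* Let $\tau$ and $\tau'$ be usable sets, possibly equal, and let $\delta\geq1$. Suppose $\tau$ contains a progression $b-\delta,b,b+\delta$. Suppose also that $\tau'$ contains a number $e\geq\delta$, but not both of $e-\delta$ and $e+\delta$. Then the $(\sigma,\rho)$-sets are hard.

*Proof.* Let $m=\lfloor n/(16p+2D)\rfloor$, and choose a constant $k$ such that $(\sqrt k/2)^{m^2}>2^{n^2}$ for all large $n$. Take switches $X_1,\dots,X_m$, $Y_1,\dots,Y_m$ and $Z_1,\dots,Z_k$, and take $m$ probes.

For an array $\theta:[m]\times[m]\to[k]$, define a random graph $G_\theta$ as follows. Probe $j$ independently chooses a uniform label $a_j\in[k]$. It is attached

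- to $X_j$ with weights $(b-\delta,e-\delta)$;
- to each $Y_i$ with $\theta(j,i)=a_j$, with weights $(0,\delta)$;
- to each $Z_c$ with $c\neq a_j$, with weights $(0,\delta)$.

For $J\subseteq[m]$, $i\in[m]$ and $c\in[k]$, fix a setting whose on switches are $Y_i$, $Z_c$ and the $X_j$ with $j\in J$. Add probes so that probe $j$ is tested against $\tau'$ if $j\in J$, and against $\tau$ otherwise. Call the resulting set $S(J,i,c)$. It does not depend on $\theta$ or the labels.

Using brackets for truth values, put
$$\Delta_j=\delta\big([\theta(j,i)=a_j]-[c=a_j]\big).$$
Probe $j$ has count $b+\Delta_j$ if $j\notin J$, and is then satisfied. It has count $e+\Delta_j$ if $j\in J$. In that case it is satisfied whenever $\theta(j,i)=c$. If instead $\theta(j,i)\neq c$, the labels $\theta(j,i)$ and $c$ give counts $e+\delta$ and $e-\delta$, so the probe is unsatisfied with probability at least $1/k$.

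At most $2^{m^2}k^{m^2/2}$ arrays differ from a given array in fewer than $m^2/2$ places. The greedy Gilbert–Varshamov construction therefore gives a family $\Theta$ of more than $2^{n^2}$ arrays, any two of which differ in at least $m^2/2$ places.

Let $\theta,\theta'\in\Theta$ be distinct. By averaging, there are $i$ and $c$ for which
$$J=\{j:\theta(j,i)=c\neq\theta'(j,i)\}$$
has at least $m/(2k)$ members. Then $S(J,i,c)$ is certain for $G_\theta$, while $G_{\theta'}$ accepts it with probability at most $\varepsilon=(1-1/k)^{m/(2k)}$.

Say that $H$ *fits* $\theta$ if, on every set, it agrees with $G_\theta$ with probability greater than $\varepsilon$. A graph fitting both $\theta$ and $\theta'$ would have to both accept and reject $S(J,i,c)$. So each graph fits at most one member of $\Theta$, and some $\theta\in\Theta$ is fitted by no graph. Apply Lemma 3.1 to $G_\theta$. □

This proof uses only the number of available hypotheses. It therefore applies to any fixed family of $2^{O(n^2)}$ hypotheses. In particular it covers dominating sets ($\tau=\tau'=\rho$, $\delta=e=1$, $b=2$) with the hypotheses of [EFCW94, Theorem 2.3], which are conjunctions of at most $n$ clauses. The membership queries in that theorem cannot be dropped while those hypotheses are kept.

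Our second argument applies when each vertex of a hypothesis can enforce only a few constraints. Consider *units* $X_1,\dots,X_m,Y_1,\dots,Y_m$, each with at least one off state and at least one on state. Suppose each choice of states specifies a vertex set, again called a setting. A setting is *one-sided* if all the $X$-units are off or all the $Y$-units are off.

*Lemma 3.4* Suppose $m=\Theta(n)$, and the following hold for a constant $K$.

(1) For each permutation $\pi$ of $[m]$, some graph $G_\pi$ accepts precisely those settings in which no pair $X_j,Y_{\pi(j)}$ has both units on.

(2) In every graph that accepts all one-sided settings, each vertex has a list of at most $K$ units whose states determine whether it is satisfied.

Then the concept is hard.

*Proof.* Let $G=G_\pi$ for a uniform $\pi$. One-sided settings are certain, so we may apply (2) to $H$. *Link* $X_j$ to $Y_i$ if some list contains both. There are at most $K^2n$ links.

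Let $\mathcal X$ consist of the $t=\lfloor m^2/(2K^2n)\rfloor$ $X$-units with the fewest links. Together they have at most $m/2$ links. So the set $\mathcal Y$ of $Y$-units not linked to $\mathcal X$ has size at least $m/2$.

Let $S(H)$ be a setting whose on units are those of $\mathcal X\cup\mathcal Y$. Each list misses $\mathcal X$ or misses $\mathcal Y$, so on that list $S(H)$ agrees with a one-sided setting. Hence $H$ accepts $S(H)$. But $G$ accepts it only if $\pi$ matches no member of $\mathcal X$ into $\mathcal Y$. This has probability at most $2^{-t}$, and $t=\Omega(n)$. □

*Theorem 3.5* The $(\sigma,\rho)$-sets are hard in each of the following cases:

(i) $\rho$ is finite and has at least two members;

(ii) $\sigma$ and $\rho$ have a common period $d$, every three-term arithmetic progression in either set has difference divisible by $d$, and one of the sets meets two residue classes modulo $d$.

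*Proof.* There are a usable set $\tau$ and members $t'<t$ of $\tau$ with $2t-t'\notin\tau$. In case (i) take $\tau=\rho$ and $t=\max\rho$. In case (ii) take two incongruent members of one set.

The units are switches, with $m=\lfloor n/(8p+D)\rfloor$. In $G_\pi$, probe $j$ is attached to $X_j$ with weights $(t',t)$ and to $Y_{\pi(j)}$ with weights $(0,t-t')$. In every setting, all probes are tested against $\tau$. The count of probe $j$ is $2t-t'$ if both its switches are on, and is $t'$ or $t$ otherwise. This gives condition (1) of Lemma 3.4.

For condition (2), let $H$ accept all one-sided settings, and let $v$ be a vertex. Call a switch *foreign* if it does not contain $v$.

In case (i), suppose $v$ has neighbors in $t+1$ foreign $X$-switches. Give each of these a state containing a neighbor of $v$. Give every other switch an off state not containing $v$, which is possible because there are two off states. This one-sided setting omits $v$ and gives it a count greater than $\max\rho$, a contradiction. The same argument applies to $Y$-switches. Allowing for the switch containing $v$, we may take $K=2t+1$.

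In case (ii), call $v$ *sensitive* to a switch if its numbers of neighbors in the four blocks are not all congruent modulo $d$. Suppose $v$ is sensitive to $d$ foreign $X$-switches. Then two of them have changes of state that alter its count by the same nonzero residue $\delta$. Keep all other switches in fixed off states, and make zero, one or both changes. We obtain one-sided settings with counts congruent to $z,z+\delta,z+2\delta$ for some $z$. These counts all lie in $\sigma$ or all lie in $\rho$, which by periodicity contradicts (ii).

The same argument applies to $Y$-switches. Whether $v$ is satisfied depends only on its own switch, if any, and those to which it is sensitive. So we may take $K=2d$. □

When $\rho=\mathbb N$, a vertex outside the set tests nothing, and we need different units. The next theorem covers induced matchings and induced subgraphs of any fixed positive degree bound.

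*Theorem 3.6* If $\sigma$ is finite with maximum $s\geq1$, the $(\sigma,\mathbb N)$-sets are hard.

*Proof.* We first describe the units for $s=1$. An $X$-unit has four vertices, with off state $\{x_1,x_2\}$ and on state $\{x_3,x_4\}$. A $Y$-unit has four vertices, with off states $\{y_1,y_2\}$ and $\{y_3,y_4\}$ and on state $\{y_1,y_4\}$. A setting is the union of the chosen states. The only edges of $G_\pi$ run between $X_j$ and $Y_{\pi(j)}$, and are given by
$$N(x_1)=\{y_1,y_3\},\quad N(x_2)=\{y_2,y_4\},\quad N(x_3)=\{y_1,y_4\},\quad N(x_4)=\{y_2,y_3\}.$$
Five of the six pairs of states induce a perfect matching. In the sixth both units are on, and $x_3$ has count 2.

For general $s$, replace each vertex by a copy of $K_s$ and each edge by a perfect matching. All induced degrees increase by $s-1$. Take $m=\lfloor n/(8s)\rfloor$, and leave spare vertices isolated and outside all settings. Condition (1) of Lemma 3.4 holds.

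Each $X$-unit is partitioned by its two states, and each $Y$-unit by its two off states. Any setting made from these states is one-sided. So for a vertex $v$ of a unit, there are two one-sided settings that both contain $v$ and together cover all the other units. In a graph accepting both, $v$ has at most $2s$ neighbors in other units. Spare vertices are always satisfied. Thus condition (2) holds with $K=2s+1$. □

Our third argument forces the switch vertices of a hypothesis to accept every setting, which leaves too few vertices to do the testing. In the next two theorems $D=1$. Given constants $L$ and $C$, divide $V$ into $g$ *groups* of $L$ switches each, together with $q$ probes, where
$$g=\left\lceil\frac{Cn}{4pLC+1}\right\rceil,\qquad q=n-4pLg.$$
Then $q=\Omega(n)$ and $g\geq Cq$. In $G$, each probe independently chooses a uniform group. Probes are never added to settings.

*Theorem 3.7* If $r\geq1$, the $(\sigma,\{r\})$-sets are hard.

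*Proof.* Take $L=r+2$ and $C=2r$. Attach each probe to every switch of its group with weights $(0,r)$. Call a setting *legal* if exactly one switch is on in each group. Legal settings are certain, so assume that $H$ accepts them all.

*Claim:* In $H$, every setting satisfies every switch vertex.

Let $v$ be a switch vertex. Every legal setting that omits $v$ gives it count exactly $r$, and every switch has both an off state and an on state omitting $v$. Compare such settings that differ in one switch $X$. We find that $v$ has the same number $\alpha_v(X)$ of neighbors in each off block of $X$ omitting $v$. Likewise it has the same number $\beta_v(X)$ in each on block omitting $v$.

Next move the on position within a group $\Gamma$. This shows that $\beta_v(X)-\alpha_v(X)$ has a common value $\delta_v(\Gamma)$ for all $X\in\Gamma$. If this value were negative, then $\alpha_v(X)\geq1$ throughout $\Gamma$, and a legal setting omitting $v$ would give it count at least $L-1>r$. Hence $\delta_v(\Gamma)\geq0$ for all $v$ and $\Gamma$.

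Now fix $v$ and $\Gamma$, and choose $X\in\Gamma$ not containing $v$. Since $L\geq3$, some legal setting $S$ contains both $v$ and $X^2$. The blocks $X^1$ and $X^3$ are disjoint from $S$, so each sends exactly $pr$ edges to $S$. Counting these edges from their other ends gives
$$0=\sum_{u\in S}\big(|N_H(u)\cap X^3|-|N_H(u)\cap X^1|\big)=\sum_{u\in S}\delta_u(\Gamma).$$
The terms are nonnegative, so $\delta_v(\Gamma)=0$.

Thus the count of $v$ depends only on the state of its own switch. Each state occurs in some legal setting, and the claim follows.

In $H$ a probe has neighbors in at most $r$ groups, since otherwise some legal setting would give it count at least $r+1$. Mark the groups containing a neighbor of a probe. At most $rq\leq g/2$ groups are marked. Obtain $S(H)$ from a legal setting by turning off all switches in unmarked groups. The probe counts in $H$ do not change, so $H$ accepts $S(H)$. But $G$ accepts it only if every probe chose a marked group, which has probability at most $2^{-q}$. □

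For the next theorem we need a result of van Emde Boas and Kruyswijk (see [AGP94, Theorem 1.1]). In a finite abelian group of order $h$ and exponent $d\geq2$, every sequence of at least $d(1+\ln(h/d))$ elements has a nonempty subsequence with sum zero. In particular, $d^2q$ elements suffice in $\mathbb Z_d^q$.

*Theorem 3.8* If $\sigma$ is finite and $\rho\neq\mathbb N$ is periodic, the $(\sigma,\rho)$-sets are hard.

*Proof.* Let $d$ be a period of $\rho$. Take $s=\max\sigma$, and choose $r\in\rho$ with $r+1\notin\rho$. Put $L=s+d+1$ and $C=2d^2$. Attach each probe to one switch of its group with weights $(r,r+1)$, and to the others with weights $(0,1)$.

Call a setting *legal* if the number of on switches in each group is divisible by $d$. Legal settings are certain, so assume that $H$ accepts them all. Any states of at most $s+2$ switches extend to a legal setting, because each group has at least $d-1$ switches left.

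A switch vertex $v$ therefore has neighbors in at most $s$ other switches of $H$. Otherwise a legal setting would contain $v$ and $s+1$ of its neighbors. Whether $v$ is satisfied is thus determined by the states of at most $s+1$ switches. These always extend to a legal setting, so every setting satisfies $v$.

Start with a setting in which all switches are off. It is legal. Select one switch in each group and an on state for it. Turning on a selected switch changes the vector of probe counts in $H$ by an element of $\mathbb Z_d^q$. From these $g$ elements, remove zero-sum subsequences until fewer than $d^2q\leq g/2$ remain.

Form $S(H)$ by turning on the switches whose elements were removed. The probe counts in $H$ are unchanged modulo $d$, so $H$ accepts $S(H)$. In $G$, a probe that chose the group of one of these switches has count $r+1$. So $G$ accepts with probability at most $2^{-q}$. □

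## 4 Lower Bounds for Residue Classes

Suppose now that $\sigma$ and $\rho$ are the residue classes of $s$ and $r$ modulo the same $d\geq2$. Choose $c\in[d]$ with $c\equiv r-s\pmod d$. A set $S$ is a solution exactly when
$$(A+cI)S\equiv r\mathbf 1\pmod d.$$
We show that the algorithm of Theorem 2.1 has no counterpart for any other system of this form.

*Theorem 4.1* For $d=2$, the three concepts other than quiet patterns are hard.

*Proof.* Let $G$ be uniformly random on a set $R$ of at least $n-3$ vertices, with its other edges fixed as described below. Suppose $S$ contains a vertex $v\in R$, and expose the pairs $vu$ with $u\in R-\{v\}$ last. Each of them decides whether $u$ is satisfied. So $G$ accepts $S$ with probability at most $2^{1-|R|}$.

The family $\mathcal S$ of solutions disjoint from $R$ does not depend on the random edges. It suffices to arrange that no graph on $V$ has $\mathcal S$ as its entire family of solutions. Every $H$ then either disagrees with $G$ on a fixed set disjoint from $R$, or accepts a set meeting $R$, and Lemma 3.1 applies.

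For (even, odd), take $R=V$. Then $\mathcal S$ is empty, whereas $(A+I)x=\mathbf 1$ is solvable over $GF(2)$ for every graph [Sut89].

In the other two cases the matrix of the system is $A$. It is alternating, so its rank over $GF(2)$ is even. The number of solutions of a graph is therefore either zero or $2^j$ with $j\equiv n\pmod2$. Choose $\ell\in\{0,1\}$ with $n-\ell$ odd. For (even, even), let $V-R$ consist of $\ell$ isolated vertices. For (odd, odd), let it consist of a universal vertex $u$ and $\ell+1$ vertices adjacent only to $u$. In the latter case, a member of $\mathcal S$ consists of $u$ and an odd number of these leaves. In both cases $|\mathcal S|=2^\ell$, which is not the number of solutions of any graph on $V$. □

For $d\geq3$ we exploit the fact that an adjacency matrix uses only two of the $d$ residues. Put $\gamma=d^{-c-2}$ and $a=20c/\gamma$, so that $a$ is a multiple of $d$.

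A *grid* is the graph on $[a]^c$ in which two points are adjacent when they differ in exactly one coordinate. A *tile* is a subset $I_1\times\dots\times I_c$ with every $|I_i|=d$. A function with values in $\mathbb Z_d$ is *flat* if its sum over every tile is zero.

*Lemma 4.2* A grid has at most $d^{ca^{c-1}}$ flat functions. Each nonzero flat function is nonzero at $a$ or more points.

*Proof.* Let $u,u'$ differ in every coordinate. Choose sets $J_i\subseteq[a]-\{u_i,u_i'\}$ of size $d-1$. There are $2^c$ tiles whose $i$th factor is $J_i\cup\{u_i\}$ or $J_i\cup\{u_i'\}$. Taking the alternating sum over these tiles shows that a flat function has alternating sum zero on the box $\prod_i\{u_i,u_i'\}$.

With $u'=(1,\dots,1)$, it follows that a flat function is determined by its values at the points having a coordinate equal to 1. There are at most $ca^{c-1}$ such points.

If the function is nonzero at $u$, take $u'=u+(t,\dots,t)$ modulo $a$, for $t=1,\dots,a-1$. These boxes pairwise meet only in $u$, and each contains another point where the function is nonzero. □

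*Theorem 4.3* If $\sigma$ and $\rho$ are residue classes modulo the same $d\geq3$, the $(\sigma,\rho)$-sets are hard.

*Proof.* All vectors are over $\mathbb Z_d$. We set up $k$ linear constraints and show that a graph accepting all their common solutions can test at most half of them.

(1) *The construction.* Let $Q$ be a set of $p$ vertices inducing an $s$-regular graph. Let $w$ be the largest multiple of $a^c$ with $3w+p\leq n-n/a$. Take disjoint sets $W_0,W_1,W_2$ of $w$ further vertices, each inducing a disjoint union of grids. The remaining $q=n/a+O(1)$ vertices are probes. Join a fixed set of $r$ vertices of $Q$ to every vertex outside $Q$.

Let $U$ be a union of disjoint tiles. Both $|U|$ and the number of points of $U$ on any axis-parallel line are divisible by $d$. With respect to $Q\cup U$, a vertex of $Q$ therefore has count congruent to $s$. A grid vertex has count congruent to $r-c\equiv s$ if it is in $U$, and to $r$ otherwise. All these vertices are satisfied.

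Let $k=\lfloor\gamma w\rfloor$. In each of $W_1$ and $W_2$, choose $(d-1)k$ disjoint tiles and *assign* $d-1$ of them to each $j\in[k]$. There is room, since each $W_i$ splits into $w/d^c$ tiles. Let $T_j$ consist of one vertex from each tile assigned to $j$, together with a subset of $W_0$ chosen in step (2).

In $G$, each probe independently chooses a uniform $j\in[k]$ and is joined to $T_j$. Call a union $U$ of disjoint tiles *legal* if $T_j\cdot U=0$ for all $j$. For legal $U$, including $U=\emptyset$, the set $Q\cup U$ is certain.

(2) *The choice of the sets $T_j\cap W_0$.* We can fix these sets so that the following hold for every flat function $f$ on $W_0$ and every $\lambda\in\mathbb Z_d^k$. Write $y=f+\sum_j\lambda_jT_j$, restricted to $W_0$.

(A) If $\lambda\neq0$, then $y$ has at least $a$ nonzero entries.

(B) If $\lambda$ has two or more nonzero entries, then $y$ has at least $a$ entries outside $\{0,1\}$.

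To see this, choose the sets independently and uniformly, and fix $f$ and $\lambda$. The entries of $y$ are independent. In (A), each is nonzero with probability at least $1/2$.

In (B), suppose $\lambda_i,\lambda_j\neq0$, and condition on all the other sets. An entry of $y$ is then a uniform choice from a list
$$z,\quad z+\lambda_i,\quad z+\lambda_j,\quad z+\lambda_i+\lambda_j.$$
If all four were in $\{0,1\}$, we would have $\lambda_i=\lambda_j=\pm1$ and $\lambda_i+\lambda_j=0$. This is impossible for $d\geq3$. So each entry lies outside $\{0,1\}$ with probability at least $1/4$.

A given pair $(f,\lambda)$ thus violates (A) or (B) with probability at most $2w^a(3/4)^{w-a}$. By Lemma 4.2 there are at most $d^{cw/a+k}\leq d^{2\gamma w}$ pairs. Since $d^{2\gamma}\leq3^{2/27}<4/3$, a suitable choice exists for large $n$.

(3) *Neutral vectors.* Call $y\in\mathbb Z_d^V$ *neutral* if $y\cdot U=0$ for every legal $U$. For each $j$, fix a tile $P_j\subseteq W_1$ assigned to $j$.

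*Claim:* If $y$ is neutral and $\lambda_j=y\cdot P_j$, then $f=y-\sum_j\lambda_jT_j$ is flat on every grid.

Any one tile assigned to $j$ in $W_1$, together with the $d-1$ tiles assigned to $j$ in $W_2$, forms a legal set. So $y$ has the same sum $\lambda_j$ on every tile assigned to $j$ in $W_1$. Hence $f$ is neutral and sums to zero on every assigned tile in $W_1$.

Any tile outside $W_1$ can be completed to a legal set by adding assigned tiles from $W_1$, at most $d-1$ for each $j$. Therefore $f$ sums to zero on every tile outside $W_1$, including the assigned tiles in $W_2$. Completing with those tiles gives the same conclusion for every tile in $W_1$. This proves the claim.

(4) *The counterexample.* Suppose $H$ accepts all certain sets, and let $M=A_H+cI$. Then $MQ=r\mathbf 1$, and $MU=0$ for all legal $U$. So every row of $M$ is neutral.

Say that a vertex $v$ *uses* $j$ if $(MP_j)_v\neq0$. Row $v$ has at most one entry outside $\{0,1\}$. By the claim and (B), each vertex uses at most one index.

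The vector $y=MP_j$ is also neutral, because $M$ is symmetric and so $y\cdot U=P_j\cdot MU=0$. Its support is the set of vertices using $j$. Suppose this support contains a grid vertex, and apply the claim to $y$. If the resulting $\lambda$ is nonzero, then (A) gives at least $a$ vertices in the support. If $\lambda=0$, then Lemma 4.2 gives the same bound.

Thus at most $n/a$ indices are used by grid vertices. The total number of used indices is at most
$$n/a+p+q=2n/a+O(1)\leq\gamma n/10+O(1)\leq k/2,$$
where the last inequality holds for large $n$ because $w\geq n/4$.

Let $S(H)$ be the union of $Q$ and the tiles $P_j$ for all unused $j$. Each of these tiles has $MP_j=0$, so $H$ accepts $S(H)$. In $G$, a probe that chose an unused index has count $r+1$ and is unsatisfied. So $G$ accepts $S(H)$ with probability at most $2^{-q}$, and Lemma 3.1 applies. □

*Proof of Theorem 1.1.* The upper bounds were given in Sections 1 and 2. Suppose none of (a)–(d) holds, so that $\sigma$ and $\rho$ are nonempty.

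If $\rho$ is finite, apply Theorem 3.2 when $\rho=\{0\}$, Theorem 3.7 when $\rho$ is another singleton, and Theorem 3.5(i) otherwise. We may now assume that $\rho$ is infinite.

If some usable set $\tau\neq\mathbb N$ is cofinite, let $z$ be the largest number missing from it. Apply Theorem 3.3 with $\tau'=\tau$, $\delta=1$, $e=z+1$ and $b=z+2$.

Otherwise $\rho$ is periodic, and $\sigma$ is finite or periodic. If $\sigma$ is finite, apply Theorem 3.6 when $\rho=\mathbb N$, and Theorem 3.8 when $\rho\neq\mathbb N$.

Finally, let both sets be periodic, and let $d$ be their least common period. Since (a) fails, $d\geq2$. Suppose one of the sets contains a three-term progression whose difference $\delta>0$ is not divisible by $d$. The common periods are exactly the positive multiples of $d$, so some $\tau'\in\{\sigma,\rho\}$ contains exactly one of a pair $z,z+\delta$. By periodicity we may assume $z\geq\delta$. Theorem 3.3 applies, with $e$ the member of this pair that lies in $\tau'$.

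If there is no such progression and one of the sets meets two residue classes modulo $d$, apply Theorem 3.5(ii). In the remaining case each set is a single residue class modulo $d$, and Theorem 4.1 or Theorem 4.3 applies. □

## 5 Summary and Open Problems

For finite, cofinite and periodic constraints, the number of proper equivalence queries needed to learn the $(\sigma,\rho)$-sets is either at most quadratic or exponential. Once trivial concepts and unions of components are set aside, only independent sets and quiet patterns fall on the quadratic side. The result does not address polynomial-time learning with general circuit hypotheses, which is the setting of the connection to CNF formulas discussed in [EFCW94]. Several questions remain.

(1) Does the same list describe the learnable cases for arbitrary $\sigma,\rho\subseteq\mathbb N$? Our arguments for finite $\rho$, and for cofinite $\rho\neq\mathbb N$, need no regularity of $\sigma$. A simple case not covered here has $\rho$ the even numbers and $\sigma$ the odd numbers together with 0.

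(2) What is the classification when membership queries are also allowed? The list must grow, since queries on pairs of vertices reveal the whole graph in the case of induced matchings.

(3) Which $(\sigma,\rho)$-sets can be taught with polynomially many examples, in the sense of Section 3 of [EFCW94]?

(4) What is the best constant in the exponent for perfect codes or induced matchings? For the three concepts of Theorem 4.1, the proof gives the exact order $\Theta(2^n)$.

## References

[AC08] D. Angluin and J. Chen. Learning a hidden graph using $O(\log n)$ queries per edge. *J. Comput. System Sci.* 74 (2008).

[AGP94] W. R. Alford, A. Granville and C. Pomerance. There are infinitely many Carmichael numbers. *Ann. of Math.* 139 (1994).

[Ang90] D. Angluin. Negative results for equivalence queries. *Machine Learning* 5 (1990).

[BCGS02] J. L. Balcázar, J. Castro, D. Guijarro and H. U. Simon. The consistency dimension and distribution-dependent learning from queries. *Theoret. Comput. Sci.* 288 (2002).

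[EFCW94] P. A. Evans, M. R. Fellows, L. H. Clark and W. D. Wallis. Algorithms for learning and teaching sets of vertices in graphs. arXiv:math/9411223.

[FMM+23] J. Focke, D. Marx, F. Mc Inerney, D. Neuen, G. S. Sankar, P. Schepper and P. Wellnitz. Tight complexity bounds for counting generalized dominating sets in bounded-treewidth graphs. *SODA* 2023. Part I: arXiv:2211.04278.

[HKSS12] L. Hellerstein, D. Kletenik, L. Sellie and R. Servedio. Tight bounds on proper equivalence query learning of DNF. *COLT* 2012. arXiv:1111.1124.

[HKT00] M. M. Halldórsson, J. Kratochvíl and J. A. Telle. Mod-2 independence and domination in graphs. *Internat. J. Found. Comput. Sci.* 11 (2000).

[HLM21] S. Hanneke, R. Livni and S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. *COLT* 2021. arXiv:2102.01646.

[HSW92] D. Helmbold, R. Sloan and M. K. Warmuth. Learning integer lattices. *SIAM J. Comput.* 21 (1992).

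[KOT24] C. Konrad, C. O'Sullivan and V. Traistaru. Graph reconstruction via MIS queries. arXiv:2401.05845.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2 (1988).

[Sut89] K. Sutner. Linear cellular automata and the Garden-of-Eden. *Math. Intelligencer* 11 (1989).

[Tel94] J. A. Telle. Complexity of domination-type problems in graphs. *Nordic J. Comput.* 1 (1994).
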